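# The Price of Obeying the Minimum Cost Assignment in Regional Fulfillment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a fulfillment network into regions can reduce the delay caused by greedy order routing. A natural way to design the regions is to compute a minimum cost assignment and partition its pairs. We call the resulting solutions *obedient*. Hathcock, Ravi and Sinha asked whether, on a line, some optimal regionalization is always obedient. We show that the answer is no, and we determine the loss for networks with $n$ unit demands and unit capacities, where regions need not be contiguous. For every fixed $r\ge2$, the worst-case ratio between the delays of the best obedient and the best unrestricted $r$-region solutions is $\Theta(n^{1/\lceil r/2\rceil})$, both on the line and in general metrics. We also determine how many regions make up for this loss. For $2\le s\le\log n$, coming within a sufficiently large constant factor of the best $s$-region solution takes, in the worst case, $\Theta(\sqrt{s\log n})$ obedient regions on the line and $\Theta(\log n)$ in the Euclidean plane.

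## 1 Introduction

An online retailer that sends each order to the fulfillment center (FC) able to deliver it soonest will build up queues at its best-placed FCs. Confining orders to regions can shorten these queues. Hathcock, Ravi and Sinha [HRS26] explain this effect with an equilibrium model, in which the delay of an order is its travel time plus the backlog of its FC.

**Obedient solutions:** Without regions, every equilibrium uses an assignment of minimum total travel time. This suggests keeping such an assignment and deciding only which of its demand–FC pairs share a region. The general constructions of [HRS26] work this way, including their factor-6 guarantee on the line. That paper shows that the method can be suboptimal for contiguous regions on trees. It asks, in Section 5.1 and again in its conclusion, whether the method can always reach an optimal solution on the line.

**A small example:** Put unit FCs at $0,14,21$ and unit demands at $13,20,27$. The unique minimum cost assignment pairs them in order, at cost $13+6+6=25$. With two regions, two of these pairs share a region. The demand of the left pair is then at least $5$ closer to the other pair's FC than to its own. That FC needs a backlog of at least $5$, so the delay is at least $30$.

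Instead, let one region consist of the FC at $0$ and the demand at $27$. In the other region, each demand has its own FC at distance $1$. No backlog arises, and the delay is $29$. The question therefore has a negative answer, and our subject is how large the loss can be.

### 1.1 Contributions

All of our results concern unit demands and unit capacities, and $n$ is the number of demands.

We first fix the number $r$ of regions. We construct line instances in which two unrestricted regions come within a factor $1+\varepsilon$ of the minimum travel time, while every obedient solution with $r$ regions loses a factor $\Omega(n^{1/\lceil r/2\rceil})$. A matching upper bound holds in every metric. In particular, two obedient regions can lose a factor $\Omega(n)$, which is the order of the worst loss from not regionalizing at all.

We then allow the obedient solution more regions than its competitor. On the line, any solution with $s\le\log n$ regions can be converted into an obedient one with $O(\sqrt{s\log n})$ regions, at a constant factor increase in delay. For $s\ge2$ this number of regions is optimal up to a constant factor. The square root does not extend to the plane, where $\Omega(\log n)$ obedient regions can be needed to compete with two unrestricted ones.

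### 1.2 Related Work

The closest work is [HRS26], from which we take the model and the question. Its Claim 5.3 gives a gap between obedient and unrestricted solutions of order the square root of the number of FCs. That example uses a tree, contiguous regions, and a growing number of regions. For two regions our gap is linear, and it holds on the line with or without contiguity. Theorem 2.7 of [HRS26] gives an obedient solution on the line with $3\log_2\rho$ regions, where $\rho$ is the aspect ratio. Our upper bounds build on its idea of forming a region from separated segments.

Sinha et al. [S+26] describe regionalization at Amazon, and Grover, Si and Toriello [GST25] give an optimization model for designing contiguous regions. Equilibria that combine travel and queueing are studied through optimal transport in [CJP08, PF24]. The interpretation of assignment duals as equilibrium prices goes back to [SS71, DGS86].

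Several of our tools are classical. Lemma 3.1 is a form of Kantorovich–Rubinstein duality [Vil09]. Recursive line instances in which matching across short gaps leaves one long edge appear in the analysis of greedy matching by Reingold and Tarjan [RT81]. We use randomly shifted grids as in [Aro98]. Section 5.2 borrows from harmonic analysis the one-third trick (see [Oki92]), Whitney decompositions [Ste70], Carleson packing of sparse families [LN19], and the John–Nirenberg iteration [JN61].

## 2 Preliminaries and Problem Statement

**Equilibria and regions.** An *instance* consists of $n$ unit demands and at least $n$ unit-capacity FCs in a metric space $(X,\ell)$. Several of them may share a location. The *cost* of an assignment is its total distance, and $\mathrm{OPT}$ is the minimum cost. Logarithms are to base two.

An *equilibrium* is a feasible assignment together with backlogs $\beta_j\ge0$. Each demand $i$ may use only FCs attaining $\delta_i=\min_j(\ell_{ij}+\beta_j)$, and FCs with spare capacity must have zero backlog. A *regionalized solution* partitions the demands and FCs into regions, each with enough supply, and chooses an equilibrium in each. Its *delay* is $\sum_i\delta_i$.

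By [HRS26, Theorem 2.4], the equilibria of a region are exactly the optimal primal–dual pairs of its assignment linear program. We may therefore take every assignment to be integral without changing its cost or delays. We view it as a set of demand–FC *pairs*.

**Definition 2.1.** A regionalized solution is *obedient* if its assignment has cost $\mathrm{OPT}$. Let $\Delta_r$ be the least delay of a solution with at most $r$ regions, and let $\Delta_r^*$ be the least delay of an obedient one.

Thus $\mathrm{OPT}\le\Delta_r\le\Delta_r^*$. An obedient solution may choose any minimum cost assignment.

**Problem statements and results.** Section 4 proves the following two theorems.

**Theorem 2.2.** *Let $r\ge1$ and $m=\lceil r/2\rceil$. Every instance, in any metric, satisfies $\Delta_r^*\le12\,n^{1/m}\,\mathrm{OPT}$.*

**Theorem 2.3.** *Let $r\ge1$, $m=\lceil r/2\rceil$, $\varepsilon>0$ and $n\ge3\cdot8^m$. There is a line instance with at most $n$ demands and a unique minimum cost assignment such that*
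$$\Delta_2\le(1+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad\Delta_r^*\ge\frac{n^{1/m}}{2\cdot800^m}\,\mathrm{OPT}>0.$$

For fixed $r\ge2$, the worst value of $\Delta_r^*/\Delta_r$ is therefore $\Theta(n^{1/\lceil r/2\rceil})$. Section 5 compares different numbers of regions.

**Theorem 2.4.** *There is an absolute constant $C$ such that, for every line instance and every integer $1\le s\le\log n$, some obedient solution has at most $C\sqrt{s\log n}$ regions and delay at most $C\Delta_s$.*

**Theorem 2.5.** *For every $\alpha\ge1$ there is $c_\alpha>0$ such that the following hold for all sufficiently large $n$.*

*(a) For every integer $2\le s\le\log n$, some line instance with at most $n$ demands has $\Delta_r^*>\alpha\Delta_s$ for all $r\le c_\alpha\sqrt{s\log n}$.*

*(b) Some instance in the Euclidean plane with at most $n$ demands has $\Delta_r^*>\alpha\Delta_2$ for all $r\le c_\alpha\log n$.*

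Theorem 2.4 matches part (a) when $\alpha\ge C$. Theorem 2.2, with $m=\lceil\log n\rceil$, matches part (b) when $\alpha\ge24$. Taking $s=r$ in part (a) also shows that, for $r\ge2$, obedient solutions can guarantee a constant-factor approximation of $\Delta_r$ on the line only if $r=\Omega(\log n)$.

Our examples have exactly as many FCs as demands. We assume this throughout Sections 4 and 5, and Appendix A extends the two upper bounds to surplus FCs.

## 3 Characterization by Potentials

It is convenient to describe the backlogs and delays of a region by one function on the whole space. A *potential* for a set of pairs is a 1-Lipschitz function $g:X\to[0,\infty)$ such that $g(i)-g(j)=\ell_{ij}$ for each of the pairs, where $i$ is the demand and $j$ is the FC.

**Lemma 3.1.** *An assignment within a region belongs to an equilibrium with delays $\delta_i$ if and only if it has a potential $g$ that satisfies $g(i)=\delta_i$ and vanishes at the region's unused FCs.*

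*Proof.* Given $g$, set $\beta_j=g(j)$. Then $\ell_{ij}+\beta_j\ge g(i)$ for all $i,j$, with equality on assigned pairs.

Conversely, given an equilibrium, set $g(x)=\min_j(\ell(x,j)+\beta_j)$, where $j$ ranges over the region's FCs. This function is nonnegative and 1-Lipschitz, with $g(i)=\delta_i$ and $g(j)\le\beta_j$. In particular it vanishes at unused FCs. On an assigned pair we have $g(i)-g(j)\ge\delta_i-\beta_j=\ell_{ij}$, and the Lipschitz property gives equality. ∎

We write $g_c$ for the potential of region $c$. Two more facts apply when the numbers of FCs and demands agree.

First, every assignment costs at least $\sum_i g(i)-\sum_j g(j)$ for any 1-Lipschitz $g$. Hence a potential for a complete assignment certifies that it has minimum cost, and it is then a potential for every minimum cost assignment.

Second, on the line we identify a pair with the closed interval $P$ that it spans, of length $|P|$. The pair is *rightward* if its demand is to the right of its FC, *leftward* in the opposite case, and *trivial* if $|P|=0$. Let $\varphi(z)$ be the number of FCs minus the number of demands to the left of $z$. At almost every $z$, this equals the number of rightward pairs minus the number of leftward pairs covering $z$. Thus every assignment satisfies
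$$\text{cost}\ \ge\ \int|\varphi(z)|\,dz,\tag{1}$$
with equality exactly when no two pairs of opposite direction overlap in positive length.

## 4 Obedience with a Fixed Number of Regions

A potential rises at slope one along each of its pairs, and it needs an equal distance to come back down. While one region recovers, another has to serve the demand. Each distance scale therefore takes two regions, which explains the exponent $1/\lceil r/2\rceil$ in both bounds.

### 4.1 The Upper Bound

*Proof of Theorem 2.2.* Fix a minimum cost assignment. It belongs to a one-region equilibrium, so it has a potential $f$. Each pair determines an interval $[f(j),f(i)]$ of length $\ell_{ij}$, and the union $E$ of these intervals has measure at most $\mathrm{OPT}$. Replace $f(x)$ by the measure of $E\cap(-\infty,f(x)]$. This is again a potential, now with values in $[0,\mathrm{OPT}]$. If $\mathrm{OPT}=0$ we are done. Otherwise scale so that $\mathrm{OPT}=n$, and put $K=\max\{2,n^{1/m}\}$.

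For each $t=1,\dots,m-1$, divide the real line into cells of length $K^t$, using independent uniformly random shifts. Send each pair to the first level $t$ at which its interval $[f(j),f(i)]$ lies in one cell. If there is no such level, send it to level $m$.

Level $m$ is a single region with potential $f$. Each level $t<m$ has two regions, one for even cells and one for odd cells. For either parity, use as potential the distance from $f(x)$ to the set of left endpoints of cells of that parity. This gives at most $2m-1\le r$ regions, and a pair at any level $t$ has delay at most $K^t$.

A pair of length $\lambda$ therefore has expected delay at most
$$K+\sum_{t=1}^{m-1}K^{t+1}\prod_{u=1}^{t}\min\{1,\lambda/K^u\}.$$
Let $\tau$ be the least positive integer with $K^\tau\ge\lambda$. The terms with $t<\tau$ sum to at most $2K\lambda$. The term with $t=\tau+k$ is at most $K\lambda\,2^{-k(k-1)/2}$, and these terms sum over $k\ge0$ to at most $3K\lambda$. The expected total delay is thus at most $Kn+5K\,\mathrm{OPT}=6K\,\mathrm{OPT}$, and $K\le2n^{1/m}$. ∎

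### 4.2 A Family of Line Instances

One construction gives both of our lower bounds on the line. Its parameters are an even integer $N\ge4$ and integers $s\ge2$ and $p\ge1$. Put
$$d=(s-1)p,\qquad\sigma_t=(20N)^{-t}.$$

**Tiles and slots.** Level $0$ has one *tile*, $[-3,0]$, and one *slot*, $[0,1]$. For $t=1,\dots,d$, divide each level-$(t-1)$ slot into $N$ equal periods. Divide each period, from left to right, into four level-$t$ pieces:

| long tile | slot | short tile | slot |
|:-:|:-:|:-:|:-:|
| $12\sigma_t$ | $\sigma_t$ | $6\sigma_t$ | $\sigma_t$ |

Level $t$ has $(2N)^t$ tiles and $(2N)^t$ slots, and these slots have total length $10^{-t}$. Finally, cover each level-$d$ slot by one *filler* tile, which has no level. The tiles now partition $[-3,1]$, and there are at most $3(2N)^d$ of them.

Fix $0<\eta\le\sigma_d/4$. A *copy* of a tile $[a,b]$ consists of an FC at $a+\eta$ and a demand at $b$.

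**Layers.** The instance is the union of layers $\gamma=0,\dots,s-2$. Layer $0$ has the single *block* $[-3,1]$. For $\gamma\ge1$, the blocks of layer $\gamma$ are the slots of level $\gamma p$. Layer $\gamma$ contains $10^{\gamma p}$ copies of each tile lying in one of its blocks.

When $s=2$, every tile has exactly one copy. In general, a tile of level $t\ge1$ has at least $10^{t-p}$ copies, from layer $\lceil t/p\rceil-1$. The number $n'$ of demands is at most $3(20N)^d$.

**Lemma 4.1.** *Every minimum cost assignment serves each demand from an FC of the same tile, and $\mathrm{OPT}=s+2-n'\eta$. Moreover, $\Delta_s\le s+2+n'\eta$.*

*Proof.* Matching within tiles uses only rightward pairs, so it attains (1). Since $\varphi=0$ on the gap $(b,b+\eta)$ after each tile, no minimum cost assignment crosses such a gap. Counted with multiplicity, the tiles have total length $4$ in layer $0$ and $1$ in every other layer. This gives the value of $\mathrm{OPT}$.

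For the second claim, consider each copy of each block of layer $\gamma$. Let its first FC serve its last demand, and put this pair in region $\gamma$. Let every other demand, say at $b$, use the FC of that copy at $b+\eta$, and put all these short pairs in region $s-1$.

Every demand now uses a nearest FC of its region. For the short pairs, this is because every tile has length at least $4\eta$. For the long pairs, it is because the blocks of a layer are separated by at least six times their length. Zero backlogs therefore give an equilibrium in each region, with total delay at most $s+2+n'\eta$. ∎

By choosing $\eta$ small we get $\Delta_s\le(1+\varepsilon)\mathrm{OPT}$. When $s=2$, this solution separates the rightmost demand from all the others, so it is also contiguous in the sense of [HRS26].

### 4.3 The Lower Bound

Take $s=2$ and fix an obedient solution. By Lemma 4.1, we may speak of the region and the delay of a tile. If the tile $[a,b]$ is in region $c$, then
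$$g_c(b)\ge b-a-\eta\qquad\text{and}\qquad g_c(b)-g_c(a)\ge b-a-2\eta.\tag{2}$$
Call a region $c$ *high* on a slot $S$ if $g_c\ge|S|$ throughout $S$.

**Lemma 4.2.** *Let $1\le t\le d$, and let $S$ be a level-$(t-1)$ slot on which exactly $h$ regions are high. Then at least one of the following holds.*

1. *The level-$t$ tiles in $S$ have total delay at least $N|S|/40$.*
2. *More than $N/40$ of the level-$t$ slots in $S$ have at least $h+2$ high regions.*

*Proof.* Rescale so that $\sigma_t=1$. Then $|S|=20N$ and $\eta\le1/4$. Call a region *fresh* if it is not high on $S$. Call a level-$t$ slot in $S$ *crowded* if at least two fresh regions are high on it.

Regions high on $S$ are also high on its subslots, so we may assume that at most $N/40$ slots are crowded. A tile in $S$ whose region is not fresh has delay at least $|S|$, so we may also assume that at most $N/40$ level-$t$ tiles in $S$ are of this kind.

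Write the $k$th period as $A_k,S_k,B_k,S'_k$, where $A_k$ is the long tile and $B_k$ the short one. Call $k\in\{1,\dots,N-1\}$ *regular* if $A_k,B_k,A_{k+1}$ lie in fresh regions and none of $S_k,S'_k,S_{k+1}$ is crowded. Each tile or slot affects at most two indices, so at most $N/10$ indices are irregular. In particular, a fresh region exists.

Let $H_k$ be the largest value of a fresh potential at the right end of $A_k$. We have $H_1\ge0$ and $H_{k+1}\ge H_k-20$. We claim that if $k$ is regular, then $A_k$ has delay $H_k$, and $H_{k+1}\ge H_k+15$.

To see this, let $A_k$ have region $c$ and delay $\delta\ge11.75$. By (2), the region of every long or short tile is high on the slot that follows the tile.

- Since $S_k$ is not crowded, every fresh potential other than $g_c$ is below $1$ somewhere on $S_k$. It is then below $2$ at the right end of $A_k$. Hence $H_k=\delta$.
- All of $S'_k$ is within distance $8$ of the right end of $A_k$, so $c$ is high on $S'_k$. This slot is not crowded, so $B_k$ is in region $c$. By (2), its delay is at least $\delta-1+5.5>16$.
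- All of $S_{k+1}$ is within distance $14$ of the right end of $B_k$, so $c$ is high on $S_{k+1}$. This slot is not crowded, so $A_{k+1}$ is in region $c$. Its delay is at least $(\delta+4.5)-1+11.5=\delta+15$.

This proves the claim. For $k\ge N/2+1$, it follows that
$$H_k\ge15(k-1)-35\cdot\frac N{10}\ge4N.$$
At least $N/2-1-N/10\ge N/8$ such indices are regular. Their long tiles have total delay at least $N^2/2=N|S|/40$. ∎

*Proof of Theorem 2.3.* Take $s=2$ and $p=d=m$. Let $N$ be the largest even integer with $3(2N)^m\le n$. Then $N\ge4$, and $n<3(2N+4)^m\le(9N)^m$. For small $\eta$, Lemma 4.1 gives uniqueness and the bound on $\Delta_2$.

Fix an obedient solution with at most $r\le2m$ regions. We show by downward induction on $t=m-1,\dots,0$ that if at least $2t+1$ regions are high on a level-$t$ slot $S$, then the tiles in $S$ have total delay at least
$$\frac{N|S|}{40}\cdot800^{-(m-1-t)}.$$
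Apply Lemma 4.2 to $S$. Its first alternative gives the bound directly. For $t=m-1$, the second alternative is impossible, as it needs $2m+1$ regions. For smaller $t$, it provides more than $N/40$ slots of length $|S|/(20N)$ to which the induction hypothesis applies. Their total length exceeds $|S|/800$, which completes the induction.

By (2), the region of the tile $[-3,0]$ is high on $[0,1]$. The delay is therefore at least $20N/800^m$. The theorem follows from $\mathrm{OPT}\le4$ and $N>n^{1/m}/9$. ∎

## 5 Additional Regions in Specific Metrics

### 5.1 Difficult Examples

On the line, the total length of the tiles shrinks by a constant factor at each level. The layers restore this lost weight every $p$ levels, and each layer costs the unrestricted solution one region. Balancing these two effects gives the square root.

*Proof of Theorem 2.5(a).* Use the instance of Section 4.2 with $N=\lceil\alpha\rceil10^p$, and with $\eta$ small enough that $\Delta_s\le2\,\mathrm{OPT}$. Consider an obedient solution with at most $d/2$ regions. For each tile $P$, choose a demand of least delay among its copies. Use that demand to define the region and the delay $\delta(P)$ of the tile.

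Pick a level-$d$ slot uniformly at random. For $1\le t\le d$, let $S_t$ be the level-$t$ slot containing it, and let $P_t$ be the level-$t$ tile just before $S_t$. Then $P_t$ is uniform among the level-$t$ tiles. Suppose that $u<t$ and that $P_u$ and $P_t$ have the same region. Since $P_t\subseteq S_u$, the first inequality of (2) and the Lipschitz property give
$$\delta(P_t)\ge6\sigma_u-\eta-\sigma_u\ge4\sigma_{t-1}=80N\sigma_t.$$
At least $d/2$ of the tiles $P_t$ repeat an earlier region. Counting copies, the total delay is at least
$$\sum_{t=1}^d10^{t-p}(2N)^t\,\mathbb E[\delta(P_t)]=10^{-p}\,\mathbb E\Big[\sum_{t=1}^d\frac{\delta(P_t)}{\sigma_t}\Big]\ge40\alpha d.$$
Since $\Delta_s\le2(s+2)\le8d$, this exceeds $\alpha\Delta_s$.

It remains to choose the parameters. The number of demands is at most $3(20N)^d\le2^{\kappa sp^2}$ for some $\kappa=\kappa(\alpha)\ge1$. Given $n\ge2^{2\kappa}$ and $2\le s\le\log n$, run the construction with
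$$s'=\min\{s,\lfloor(\log n)/\kappa\rfloor\}\quad\text{in place of } s,\qquad p=\Big\lfloor\sqrt{(\log n)/(\kappa s')}\Big\rfloor.$$
Then $s'\ge\max\{2,s/(2\kappa)\}$, $p\ge1$, and there are at most $n$ demands. Finally, $\Delta_s\le\Delta_{s'}$ and $d/2\ge s'p/4\ge\sqrt{s\log n}/(12\kappa)$. ∎

In the plane, the levels can run side by side, and no weight is lost.

*Proof of Theorem 2.5(b).* Let $N=64\lceil\alpha\rceil$, $d=\lfloor\log_N(n/2)\rfloor$ and $\eta=N^{-d}/8$. Choose distinct heights $y_1,\dots,y_d\in[0,\eta]$. In row $t$, divide $[0,1]$ into $N^t$ equal tiles. A tile $[a,b]$ has an FC at $(a+\eta,y_t)$ and a demand at $(b,y_t)$. There are at most $2N^d\le n$ demands.

Any assignment costs at least the sum of the demands' first coordinates minus the sum of the FCs' first coordinates. Equality requires every pair to be horizontal and rightward. Matching within tiles is the only assignment with this property, so it is the unique minimum cost assignment.

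For a two-region solution, put the first FC and the last demand of every row in one region, matched within rows. In the other region, match each remaining demand to the FC at distance $\eta$ on its right. Every demand uses a nearest FC of its region, so $\Delta_2\le d+2N^d\eta\le2d$.

Now take an obedient solution with $r\le d/4$ regions. Pick $x\in[0,1]$ uniformly, and let $P_t$ be the tile of row $t$ that contains $x$. Call row $t$ *late* if $x$ is in the right half of $P_t$. Suppose that $u<t$, that row $u$ is late, and that $P_u$ and $P_t$ share a region. Their demands are within distance $N^{-u}/2+\eta$, so
$$\delta(P_t)\ge(N^{-u}-\eta)-(N^{-u}/2+\eta)\ge N^{1-t}/4.$$
This bound applies to all but at most $r$ of the late rows, and the expected number of late rows is $d/2$. The total delay is therefore
$$\mathbb E\Big[\sum_tN^t\delta(P_t)\Big]\ge\frac N4\Big(\frac d2-r\Big)\ge4\alpha d>\alpha\Delta_2.\qquad∎$$

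### 5.2 Approximation on the Line

We now prove Theorem 2.4. Fix an optimal solution with at most $s$ regions. Let $M_0$ be its assignment, $g_1,\dots,g_s$ its potentials, and $\Delta=\Delta_s$ its delay. Theorem 2.2 covers the case $\mathrm{OPT}=0$, so we scale to $\mathrm{OPT}=1/6$.

We will first turn $M_0$ into a minimum cost assignment, some of whose pairs can keep their old potentials. The remaining pairs are placed in dyadic intervals. We show that, outside a set of small total weight, these intervals overlap only $O(\sqrt{s\log n})$ times.

**Lemma 5.1.** *There is a minimum cost assignment $M_1$ in which every nontrivial pair has a parent in $M_0$, such that each pair lies inside its parent and has the same direction, and pairs with the same parent have disjoint interiors.*

*Proof.* Among the assignments that admit such a choice of parents, which include $M_0$, let $M_1$ be a cheapest one. Suppose that a rightward pair $[x,y]$ and a leftward pair $[a,b]$ overlap in positive length. Reassign the FC at $x$ to the demand at $a$, and the FC at $b$ to the demand at $y$.

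The two new pairs lie on opposite sides of the overlap. Each is either trivial or contained in the old pair of its own direction, whose parent it inherits. The cost drops by twice the length of the overlap, a contradiction. Hence $M_1$ attains (1). ∎

**Settled pairs.** Let $P$ be a nontrivial pair of $M_1$ whose parent is in region $c$. The function $g_c$ rises at slope one from the parent's FC to the parent's demand, so it is also a potential for $P$. Call $P$ *settled* if $g_c\le49|P|$ at the demand of $P$.

Put each settled pair in the region of its parent. Put the trivial pairs in one more region, with potential zero. These $s+1$ regions have delay at most $49\,\mathrm{OPT}$.

**Sorting the other pairs.** We treat the set $U$ of unsettled rightward pairs. The leftward ones are treated symmetrically, in separate regions.

Sort the FCs of $U$ as $a_1\le a_2\le\cdots$ and its demands as $b_1\le b_2\le\cdots$. Replace $U$ by the collection $V$ of pairs $[a_k,b_k]$. These pairs are rightward and have the same total length as $U$, so the assignment still costs $\mathrm{OPT}$. They have two further properties.

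- **(V1)** No pair of $V$ lies in the interior of another.
- **(V2)** Every interval $[x,y]$ is contained in at most as many pairs of $V$ as of $U$.

The first follows from the sorting. For the second, let $u=\#\{k:a_k\le x\}$ and $v=\#\{k:b_k<y\}$. Exactly $\max\{0,u-v\}$ pairs of $V$ contain $[x,y]$, and at least that many pairs of $U$ do.

**Boxes.** For $e=0,1,2$, *grid* $e$ consists of the intervals $e/3+2^{-t}[k,k+1)$ with integers $t\ge0$ and $k$. Two intervals of one grid are nested or disjoint. We say that an interval *holds* a pair if the pair lies in its closed left half.

**Lemma 5.2.** *(a) If $t\ge0$ is an integer and $2^{-t}\ge6|P|$, then an interval of length $2^{-t}$ in one of the grids holds $P$.*

*(b) Suppose a finite family of intervals from one grid covers each point at most $w$ times. Any collection of rightward pairs, each held by a designated member $Q$ of the family, can be placed in $w$ regions so that each pair has delay at most the corresponding $|Q|/2$.*

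*Proof.* (a) Put $h=2^{-t}$. Since $2^t$ is invertible modulo $3$, the left endpoints of the length-$h$ intervals of the three grids form the set $(h/3)\mathbb Z$. Take the last such endpoint at or before the left end of $P$, and use $h/3+h/6=h/2$.

(b) Classify the members by the number of members that contain them. This gives at most $w$ classes, each consisting of disjoint intervals. For each class, use as potential the distance to the complement of the union of their interiors. It has slope one on the left half of each $Q$ in the class, and is at most $|Q|/2$ there. ∎

Each $P\in V$ has $|P|\le1/6$. We can therefore choose a grid interval $Q$ that holds $P$ and satisfies $6|P|\le|Q|<12|P|$. We call it the *box* of $P$.

For the next two lemmas, fix one grid and consider only its intervals. Boxes are counted without multiplicity, and $n_Q$ is the number of pairs with box $Q$. For a box $Q$ inside a grid interval $R$, the *depth of $Q$ in $R$* is the number of boxes $Q'$ with $Q\subseteq Q'\subseteq R$.

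**Lemma 5.3.** *For every grid interval $R$ and integer $p\ge0$, the boxes of depth greater than $216p$ in $R$ have total length at most $108\cdot2^{-p}|R|$.*

*Proof.* For each box $Q$, choose one pair $P_Q$ with that box, and let $E_Q$ be the middle third of $P_Q$. Then $E_Q\subseteq Q$ and $|Q|<36|E_Q|$.

If $E_Q$ meets $E_{Q'}$, then (V1) forces $|P_{Q'}|\ge|P_Q|/3$, and hence $|Q|<6|Q'|$. The same holds with the roles reversed. A point lies in only one grid interval of each length, so it lies in at most three of the sets $E_Q$. Therefore
$$\sum_{\text{boxes }Q\subseteq R}|Q|\le108|R|.\tag{3}$$

Let $\lambda_k(R)$ be the total length of the boxes of depth $k$ in $R$. These boxes are disjoint, and $\lambda_k(R)$ is nonincreasing in $k$. By (3), $\lambda_{217}(R)\le|R|/2$. Applying this inside each box of depth $k$ gives $\lambda_{k+216}(R)\le\lambda_k(R)/2$. Thus $\lambda_{216p+1}(R)\le2^{-p}|R|$. Finally, apply (3) inside each box of depth $216p+1$. ∎

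The original solution controls the multiplicities $n_Q$. A *mark* is a pair $(c,W)$, where $c$ is one of the $s$ original regions and $W$ is maximal among the grid intervals satisfying $g_c\ge|W|$ throughout $W$. For fixed $c$, the marked intervals are disjoint. Let $w_{c,W}$ be the number of pairs of $M_0$ in region $c$ that meet $W$.

**Lemma 5.4.** *With sums ranging over marks,*
$$\sum_{(c,W)}w_{c,W}|W|\le3\Delta,\qquad\text{and}\qquad n_Q\le12\sum_{(c,W):\,W\supseteq Q}w_{c,W}\quad\text{for every box }Q.$$

*Proof.* Let $P\in M_0$ have region $c$ and delay $\delta$. Then $|P|\le\delta$, and $g_c\le\delta$ on $P$. Every mark $(c,W)$ with $W$ meeting $P$ thus has $|W|\le\delta$. These intervals are disjoint, so their total length is at most $3\delta$. Summing over $P$ proves the first inequality.

For the second, cut the left half of $Q$ into twelve closed intervals of length $|Q|/24$. A pair with box $Q$ is longer than $|Q|/12$, so it contains one of them. By (V2), it suffices to bound the number of pairs of $U$ that contain one such interval $J$.

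Let $P\in U$ contain $J$, and let its parent be in region $c$. Since $P$ is unsettled, $g_c>48|P|\ge2|Q|$ on $P$. Hence $g_c\ge|Q|$ on all of $Q$. There is therefore a mark $(c,W)$ with $W\supseteq Q$, and the parent of $P$ is counted in $w_{c,W}$. By Lemma 5.1, different pairs of $U$ containing $J$ have different parents. ∎

*Proof of Theorem 2.4.* Put $p=\lceil\sqrt{(\log n)/s}\,\rceil$. Call a box $Q$ *shallow* if, for some mark $(c,W)$ of its grid with $W\supseteq Q$, it has depth at most $216p$ in $W$. Otherwise call it *deep*.

In each grid, a point lies in at most $s$ marked intervals, and hence in at most $216sp$ shallow boxes. By Lemma 5.2(b), the pairs with shallow boxes fit into $3\cdot216sp$ regions. Each such pair $P$ has delay at most $6|P|$, for a total of at most $6\,\mathrm{OPT}$.

For the deep boxes of one grid, Lemmas 5.3 and 5.4 give
$$\sum_{Q\text{ deep}}n_Q|Q|\ \le\ 12\sum_{(c,W)}w_{c,W}\sum_{\substack{Q\subseteq W\\ Q\text{ deep}}}|Q|\ \le\ 3888\cdot2^{-p}\Delta.\tag{4}$$
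We can therefore afford to enlarge these boxes by a factor $2^p$. Let $T=\lceil(\log n)/p\rceil$, and allow only the lengths $1,2^{-p},\dots,2^{-Tp}$. For a pair with deep box $Q$, take the least allowed length $h\ge|Q|$. It satisfies $h\le2^p|Q|+1/n$, and by Lemma 5.2(a) some grid interval of length $h$ holds the pair.

By Lemma 5.2(b), all these pairs fit into $3(T+1)$ regions. By (4), their total delay is at most $(3\cdot3888\,\Delta+1)/2$. This is $O(\Delta)$, since $1=6\,\mathrm{OPT}\le6\Delta$.

Adding the settled, trivial and leftward pairs gives an obedient solution with delay $O(\Delta)$. It has $O(sp+T)$ regions, which is $O(\sqrt{s\log n})$ because $s\le\log n$. ∎

## 6 Conclusion

Minimizing travel first and forming regions afterwards can lose a polynomial factor in delay, even on a line with unit demands and capacities. In our examples, an arbitrarily small increase in travel removes every backlog. We determined the exponent of the loss for each fixed number of regions. We also determined, on the line and in the plane, the order of the number of obedient regions needed to reduce the loss to a constant.

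The constant in Theorem 2.4 is large, and we do not determine how many obedient regions are needed on the line to come within a factor $1+\varepsilon$ of $\Delta_s$. It would also be interesting to know whether trees behave like the line or like the plane. Finally, our upper bounds do not cover FCs of larger capacity that must belong to a single region.

## Appendix A: Omitted Proofs for Surplus FCs

Suppose there are more FCs than demands. Fix a minimum cost assignment $M^*$, and let $Z$ be the set of FCs that it does not use. By Lemma 3.1, $M^*$ has a potential $f$ that vanishes on $Z$.

Every obedient solution of the instance without $Z$ extends to the full instance with no increase in delay or in the number of regions. Indeed, $f$ is a potential for its assignment, so $\min\{g_c,f\}$ is a potential for its region $c$. This potential vanishes on $Z$, so $Z$ can be added to any region. Theorem 2.2 follows at once.

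For Theorem 2.4, add a dummy demand at each FC of $Z$. The enlarged instance has equally many demands and FCs, and $f$ certifies that its minimum cost is still $\mathrm{OPT}$. Let $M_0$ be the assignment of an optimal solution of the original instance with at most $s$ regions, and let $\Delta$ be its delay.

We extend $M_0$ to the dummies. If $M_0$ does not use $z\in Z$, match $z$ to its own dummy. Otherwise $z$ starts an alternating path in $M_0\cup M^*$ that ends at an FC not used by $M_0$, and we match that FC to the dummy at $z$. The paths are disjoint, so the new pairs have total length at most $\Delta+\mathrm{OPT}\le2\Delta$. Treat them as an extra region $0$, with the function $g_0(x)=\ell(x,Z)$, and run the argument of Section 5.2 with $s+1$ regions.

The function $g_0$ is nonnegative and 1-Lipschitz, but it need not be a potential. This affects two steps.

- For settled pairs with a parent in region $0$, use the potential $f$ instead. It is a potential for $M_1$, and $f\le g_0$, so the delay bound is unchanged.
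- In Lemma 5.4, take $\delta=|P|$ for a pair $P$ of region $0$. Its demand is located in $Z$, so $g_0\le|P|$ on $P$. The bound $3\Delta$ becomes $9\Delta$.

Since $f$ vanishes at the dummies, every minimum cost assignment of the enlarged instance matches them at distance zero. There are thus at most $n$ nontrivial pairs, as the estimate for deep boxes requires. After relabeling FCs that share a location, we may assume that the dummies are matched to $Z$. Deleting these pairs leaves an obedient solution of the instance without $Z$, with $O(\sqrt{s\log n})$ regions and delay $O(\Delta)$. It extends to the full instance as above. ∎
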